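# Pluralistic Alignment Under Competition Does Not Need Common Information

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does competition among misaligned AI providers guarantee their users when the providers know different things and the market is large? Collina, Goel, Roth and Shi (2026) answered this for pure equilibria of a personalized commitment game. Under Weak Market Alignment, each user obtains the value of the providers' common information, up to an error that can grow linearly with the number of users $n$.

We prove a stronger theorem from the same hypothesis. Our benchmark depends on the decisions that providers can induce. It is never below the common-information benchmark, and it can be the first-best utility when there is no common information. We charge each provider's separability error once to the whole population, which saves a factor of $n$ for the average user in balanced markets. The guarantee holds in all approximate mixed and correlated equilibria, and in coarse correlated equilibria with one additional term. When the sets of inducible outcomes are convex, a matching converse shows that no better guarantee for Nash or correlated equilibria can be stated in terms of the same data.

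## 1 Introduction

People who consult an AI model need not share the goals of its provider, or of each other. One protection they have is the freedom to switch providers. Collina, Goel, Roth and Shi [2026], henceforth CGRS, made this precise for markets in which models can be personalized. Their hypothesis, Weak Market Alignment, has two parts. Provider utilities are additive across users up to an error $\varepsilon_P$. Each user's utility is, up to an error $\varepsilon_U$, a nonnegative combination of the provider terms that concern her. Their main theorem (Theorem 3.1 there) states that if a set $T$ of providers satisfies this condition, then every pure Nash equilibrium gives user $i$ at least

$$u_i(C^*_{S,T}(i))-2\varepsilon_U-2\varepsilon_P\mu_i. \tag{1}$$

Here $C^*_{S,T}(i)$ is her best conversation rule among those based on a signal that every provider in $T$ can simulate, and $\mu_i$ is a sum of ratios of alignment weights.

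This guarantee weakens as the market grows. Enlarging $T$ makes alignment easier to satisfy, but it shrinks the common information. Even two providers who each know the state almost exactly can have none. Enlarging the population inflates the error: $\mu_i=n$ if providers average over $n$ users and each user's weights sum to one. The theorem also leaves out providers who randomize or learn. We address all three limitations.

### 1.1 Our model and results

We keep the personalized game and the alignment condition of CGRS, with finite state, signal, message and action spaces. Providers outside $T$ are unrestricted.

**A benchmark based on outcomes.** An *outcome* is a joint law of a user's action and the state. Ask every aligned provider to induce an outcome worth exactly $t$ to user $i$. Let $\rho_i(t)$ measure how far apart these outcomes must be, in total variation weighted by the providers' biases. Our benchmark $B_i$ is essentially $\sup_t\,(t-\rho_i(t))$.

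**Error budgets.** In (1), every user pays for every provider's entire separability error. In our bound, each provider has a single budget that is divided among the users.

Our results are as follows.

- In every $\eta$-correlated equilibrium, user $i$ obtains at least $B_i-2\varepsilon_U$, less her weighted shares of budgets of size $2\varepsilon_P+\eta$. In a coarse correlated equilibrium, each budget grows by the provider's weighted market share (Theorem 3.1).
- This implies (1). The new benchmark can equal $1$ when the old one is arbitrarily close to $0$ (Proposition 3.2).
- In every convex environment, and for all parameter values, the bound for correlated equilibria is exact. Every utility vector that it permits, above the users' no-information values, arises in a pure $\eta$-equilibrium of an extended market in which the aligned providers can induce the same outcomes (Theorem 4.3).
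- Consider a normalized market with $k$ aligned providers of comparable weight, each able to come within $\delta$ of a target outcome. The average user's loss relative to her target is $O(\varepsilon_U+\varepsilon_P+\eta+\delta)$ in pure equilibria, whatever $n$ is. In convex environments, the same holds for correlated equilibria with $\sqrt\delta$ in place of $\delta$, and for coarse correlated equilibria with a further $O(1/k)$ (Theorem 5.1). Both extra terms are necessary (Theorems 5.2 and 5.3).

### 1.2 Related Work

**Alignment through competition.** The single-user model is due to Collina, Goel, Roth, Ryu and Shi [2025], and the model used here is due to CGRS. We take from these papers the idea of summing providers' incentive constraints with the alignment weights. Their argument has all providers deviate to one shared rule for one user. Ours lets providers deviate to different rules, for many users at once. Yachbes and Tardos [2026] prove receiver-utility bounds, also motivated by alignment, in a different persuasion model.

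**Bayesian persuasion.** Commitment to an information policy follows Kamenica and Gentzkow [2011], and competition among senders follows Gentzkow and Kamenica [2017]. Gradwohl, Hahn, Hoefer and Smorodinsky [2022] study a receiver who selects one sender, and they obtain full information even in mixed equilibria. Their senders all know the receiver's payoff-relevant state, and each may turn out to be aligned with her. We assume neither.

**Auctions and learning.** Our game resembles a first-price auction in which the bid is the user's utility and losers care about the winning offer. Feldman, Lucier and Nisan [2016] show that correlated equilibria of first-price auctions are competitive, while coarse ones need not be. We borrow their deviation of raising every low bid to a threshold. Maiti, Liu, Jamieson and Ratliff [2026] study related distinctions in Bertrand competition.

**Common information.** Common garblings underlie Blackwell redundancy [Kolchinsky, 2022], which is known to be discontinuous. Kolchinsky [2024] gives a continuous information-theoretic relaxation. For equilibrium guarantees, closeness of signals in the sense of Le Cam [1964] is not enough (Proposition A.2). This is why we measure distances between outcomes.

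## 2 Preliminaries

**Players and information.** The users form a set $N=\{1,\dots,n\}$ and the providers a finite set $K$. A common prior governs a state $y$, user signals $x_i^U$ and provider signals $x_j^P$. User $i$ takes an action $a_i\in\mathcal A_i$ and receives $u_i(a_i,y)$. Provider $j$ receives $u_j^P(a_{1:n},y)$. All spaces are finite. Utilities are real-valued, and we impose a normalization only in Section 5.

**The game.** A conversation has a fixed number of rounds and a message space $\mathcal M$ with $|\mathcal M|\ge2$. The provider speaks at least once. A *conversation rule* maps the speaker's signal and the transcript so far to a distribution over messages.

Each provider $j$ commits to a vector $C_j=(C_j(i))_{i\in N}$ of rules, which we call his *offers*. User $i$ sees only the offers made to her. Before signals are drawn, she selects a provider. She then converses with him and acts, making all her choices optimally.

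Tie-breaking is fixed, as in CGRS, and we make it explicit. Ties between providers are resolved by a fixed order. The user's response to a rule is a fixed measurable selection from her best responses. She responds identically to two rules that give the same law of $(y,x_i^U,\text{transcript})$ under each of her strategies.

**Outcomes.** An *outcome* for user $i$ is a distribution of $(a_i,y)$ whose $y$-marginal is the prior. We write $f(o)$ for the integral of $f$ against $o$, and $\|\cdot\|$ for half the $\ell_1$ norm. Let $\operatorname{osc}(f)=\max_{y,a,a'}|f(a,y)-f(a',y)|$. Any two outcomes have the same $y$-marginal, so

$$|f(o)-f(o')|\le \operatorname{osc}(f)\,\|o-o'\|\le\operatorname{osc}(f). \tag{2}$$

A rule of provider $j$, together with the response of user $i$, induces an outcome $o$. The *value* of the rule is $u_i(o)$, and $O_{j,i}$ denotes the set of outcomes so induced. A *silent* rule sends constant messages. Its value $v_i^0$ is a lower bound on the value of every rule. For a profile of offers, $\pi_i$ is the outcome of the offer that user $i$ selects. Thus $V_i=u_i(\pi_i)$ is the highest value offered to her.

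The *environment* consists of everything above except the providers' utilities. It is *convex* if the sets $O_{j,i}$ are convex. This holds, for example, if the user can report her signal, the provider can reply with an action, and ties are broken lexicographically (Proposition A.1). Section 3 does not assume convexity.

**Definition 2.1 (Equilibria).** Let $U_j(C)$ be provider $j$'s expected utility at the profile $C$. A distribution over profiles is an *$\eta$-correlated equilibrium* if

$$\mathbb E[U_j(\psi(C_j),C_{-j})]\le \mathbb E[U_j(C)]+\eta$$

for every $j$ and every measurable map $\psi$ on his vectors of offers. It is an *$\eta$-coarse correlated equilibrium* if this holds for constant maps. In both cases, users see the realized offers.

Pure and mixed $\eta$-Nash equilibria are $\eta$-correlated equilibria. So is the empirical distribution of any play with average swap regret at most $\eta$. External regret corresponds in the same way to the coarse notion.

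**Market alignment.**

**Definition 2.2 (Weak Market Alignment, CGRS).** A set $T\subseteq K$ satisfies $(T,\varepsilon_U,\varepsilon_P)$-Weak Market Alignment if there are functions $F_{j,i}(a_i,y)\ge0$, weights $\lambda_{j,i},w_{j,i}\ge0$ and constants $c_j,c_i'$ such that, pointwise,

$$\Big|u_j^P-\sum_{i\in N}\lambda_{j,i}F_{j,i}-c_j\Big|\le\varepsilon_P\quad(j\in T),\qquad \Big|u_i-\sum_{j\in T}w_{j,i}F_{j,i}-c_i'\Big|\le\varepsilon_U\quad(i\in N).$$

Each set $T_i=\{j\in T:w_{j,i}>0\}$ must be nonempty, with $\lambda_{j,i}>0$ for $j\in T_i$.

The coefficient in (1) is $\mu_i=\sum_{j\in T_i}w_{j,i}/\lambda_{j,i}$. Let $\mathcal A_i^\circ$ be the set of actions that some provider in $T_i$ can induce with positive probability.

**Definition 2.3 (Bias bounds).** Nonnegative numbers $(s_{j,i})_{j\in T_i}$ are *bias bounds* for user $i$ if there are reals $(\alpha_{j,i})_{j\in T_i}$ summing to one such that each function

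$$G_{j,i}=w_{j,i}F_{j,i}-\alpha_{j,i}u_i,$$

restricted to actions in $\mathcal A_i^\circ$, has oscillation at most $s_{j,i}$.

Every choice of $\alpha$ yields bias bounds, so this adds no assumption.

**Benchmark.** A *common garbling* is a signal $z$ that every provider in $T$ can generate from his own signal, with the same joint law of $(z,y,x_i^U)$. A *shared rule* is a rule run on such a $z$, and $u_i(C^*_{S,T}(i))$ is the best value of a shared rule. CGRS write the garbling condition for $(z,y)$ alone. We include $x_i^U$ because their benchmark and proof require a shared rule to induce the same outcome whoever deploys it. The two conditions agree in all our examples.

**Definition 2.4 (Outcome benchmark).** Given bias bounds, let

$$\rho_i(t)=\inf\Big\{\sum_{j\in T_i}s_{j,i}\|o_j-o\|\ :\ o\text{ an outcome},\ \ o_j\in O_{j,i}\text{ and }u_i(o_j)=t\text{ for all }j\in T_i\Big\},$$

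where $\inf\emptyset=\infty$. The *outcome benchmark* is

$$B_i=\max\Big\{v_i^0,\ \sup\{\beta:\ t-\rho_i(t)\ge\beta\text{ for infinitely many }t\}\Big\}.$$

The center $o$ may be taken to use only actions in $\mathcal A_i^\circ$, since reassigning the other actions to a member of $\mathcal A_i^\circ$ increases none of the distances. Asking for infinitely many $t$ lets us avoid ties between providers. In convex environments this requirement can be dropped.

**Lemma 2.5.** *In a convex environment, $B_i=\max\{v_i^0,\ \sup_t(t-\rho_i(t))\}$.*

*Proof.* The inequality $\le$ is immediate. The function $t-\rho_i(t)$ is concave, and the set where it is finite is an interval containing $v_i^0$. If this interval is a point, both sides equal $v_i^0$. Otherwise, take distinct $t,t'$ in it and any $\gamma>0$. By concavity, the function is at least $t-\rho_i(t)-\gamma$ at all points between $t$ and $t'$ that are close enough to $t$. Hence $B_i\ge t-\rho_i(t)$. ∎

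## 3 The Personalized Game

The proof compares deviations by different providers to different rules. In a random profile, a deviation matters only when it beats the competing offers, so different deviations generally matter on different events. Alignment says nothing about a sum of gains taken over different events.

We therefore give all deviations aimed at user $i$ exactly the same value, which makes the events coincide. Each provider then carries out all of his profitable deviations together, and so pays his separability error only once.

**Theorem 3.1.** *Suppose that $T\subseteq K$ satisfies $(T,\varepsilon_U,\varepsilon_P)$-Weak Market Alignment, and compute $B_i$ from any bias bounds.*

*(a) For every $\eta$-correlated equilibrium of the personalized game, there are numbers $b_{j,i}\ge0$ such that*

$$\mathbb E[V_i]\ \ge\ B_i-2\varepsilon_U-\sum_{j\in T_i}\frac{w_{j,i}}{\lambda_{j,i}}\,b_{j,i}\qquad\text{for all }i\in N, \tag{3}$$

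$$\sum_{i\in N}b_{j,i}\ \le\ 2\varepsilon_P+\eta\qquad\text{for all }j\in T. \tag{4}$$

*(b) The same holds for every $\eta$-coarse correlated equilibrium after adding $\sum_i\lambda_{j,i}\operatorname{osc}(F_{j,i})\,q_{j,i}$ to the right side of (4). Here $q_{j,i}$ is the probability that user $i$ selects provider $j$.*

*Proof.* Fix the equilibrium and $\gamma\in(0,1)$. Users with $B_i=v_i^0$ satisfy (3) with $b_{j,i}=0$. Let $N'$ be the set of remaining users.

*Step 1: choosing the deviations.* Let $i\in N'$. Infinitely many $t$ satisfy $t-\rho_i(t)\ge B_i-\gamma$, and only finitely many satisfy $\Pr[V_i=t]>\gamma$. We can therefore choose a level $t_i$, rules $D_{j,i}$ for $j\in T_i$ inducing outcomes $o_{j,i}$ of value $t_i$, and a center $o_i$ using only actions in $\mathcal A_i^\circ$, such that

$$\Pr[V_i=t_i]\le\gamma,\qquad t_i-\sum_{j\in T_i}s_{j,i}\|o_{j,i}-o_i\|\ge B_i-2\gamma. \tag{5}$$

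For $j\in T_i$, define

$$\Delta_{j,i}=\mathbb E\big[(F_{j,i}(o_{j,i})-F_{j,i}(\pi_i))\,\mathbf 1\{V_i<t_i\}\big],\qquad b_{j,i}=\lambda_{j,i}\max\{\Delta_{j,i},0\}.$$

Set $b_{j,i}=0$ for all other pairs.

*Step 2: the user's inequality.* Fix $i\in N'$ and drop it from the notation. Sums run over $j\in T_i$. The function $e=\sum_jG_j=\sum_jw_jF_j-u$ has oscillation at most $2\varepsilon_U$. Each $o_j$ has value $t$, and $\sum_j\alpha_j=1$. Applying (2) on $\mathcal A^\circ$ and then (5) gives

$$\sum_jw_jF_j(o_j)=t+\sum_jG_j(o_j)\ \ge\ t-\sum_js_j\|o_j-o\|+e(o)\ \ge\ B-2\gamma+e(o).$$

At every profile,

$$\sum_jw_jF_j(\pi)=V+e(\pi)\le V+e(o)+2\varepsilon_U.$$

Subtract, and integrate over $\{V<t\}$:

$$\sum_j\frac{w_j}{\lambda_j}b_j\ \ge\ \sum_jw_j\Delta_j\ \ge\ \mathbb E\big[(B-2\gamma-2\varepsilon_U-V)\mathbf 1\{V<t\}\big]\ \ge\ B-2\gamma-2\varepsilon_U-\mathbb E[V]. \tag{6}$$

The last step holds because $t\ge B-2\gamma$, so $B-2\gamma-2\varepsilon_U-V\le0$ on $\{V\ge t\}$.

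*Step 3: the budget in a correlated equilibrium.* Fix $j\in T$ and let $I_j=\{i:b_{j,i}>0\}$. Consider the following deviation. For each $i\in I_j$, if provider $j$'s own offer to $i$ has value below $t_i$, he replaces it by $D_{j,i}$. He keeps all his other offers. This is a measurable function of $C_j$.

Users outside $I_j$ keep their outcomes. For $i\in I_j$ there are three cases.

- If $V_i<t_i$, the replacement occurs and is the unique best offer. Her outcome becomes $o_{j,i}$.
- If $V_i>t_i$, her set of best offers is unchanged, and so is her outcome.
- The event $V_i=t_i$ has probability at most $\gamma$. On it, $F_{j,i}(\pi_i)$ falls by at most $\operatorname{osc}(F_{j,i})$.

So the expectation of $\sum_i\lambda_{j,i}F_{j,i}$ rises by at least $\sum_ib_{j,i}-\gamma L_j$, where $L_j=\sum_i\lambda_{j,i}\operatorname{osc}(F_{j,i})$. The provider's true gain is within $2\varepsilon_P$ of this rise and is at most $\eta$. Therefore

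$$\sum_ib_{j,i}\le2\varepsilon_P+\eta+\gamma L_j. \tag{7}$$

*Step 4: the budget in a coarse correlated equilibrium.* Now use the constant deviation that offers $D_{j,i}$ to each $i\in I_j$ and is silent toward all other users.

For $i\in I_j$, the outcome on $\{V_i<t_i\}$ again becomes $o_{j,i}$. On $\{V_i>t_i\}$ it can change only if she originally selected $j$. For $i\notin I_j$, the value of $j$'s offer weakly decreases. Ties follow a fixed order, so her outcome too can change only if she originally selected $j$.

For each user, the exceptional events have total probability at most $q_{j,i}+\gamma$. On them, $F_{j,i}(\pi_i)$ falls by at most $\operatorname{osc}(F_{j,i})$. Thus (7) holds with the additional term $\sum_i\lambda_{j,i}\operatorname{osc}(F_{j,i})q_{j,i}$.

Finally, the arrays $b$ are bounded uniformly in $\gamma$. Let $\gamma\to0$ along a sequence on which they converge. Then (6) and the two versions of (7) give both parts. ∎

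Inequality (4) gives $b_{j,i}\le2\varepsilon_P+\eta$ for each pair. Together with part (a) of the next proposition, Theorem 3.1 with $\eta=0$ therefore implies (1).

**Proposition 3.2.** *(a) For all bias bounds, $B_i\ge u_i(C^*_{S,T}(i))$.*

*(b) For every $m\ge2$, there is an environment with two providers and one user, with utility in $[0,1]$, in which $u_i(C^*_{S,T}(i))=1/m$ and $B_i=1$ for all bias bounds. Here $T=T_i=\{1,2\}$.*

*Proof.* (a) Take a shared rule of value $v>v_i^0$, based on a common garbling $z$. Let $z_\theta$ equal $z$ with probability $\theta$ and a fixed symbol otherwise. This is again a common garbling, so running the rule on $z_\theta$ induces the same outcome for every provider in $T$. Its value $v(\theta)$ thus satisfies $\rho_i(v(\theta))=0$.

The function $v(\theta)$ is a maximum of affine functions of $\theta$, one for each of the user's finitely many pure strategies. It is therefore continuous, with $v(0)=v_i^0$ and $v(1)=v$. So $\rho_i$ vanishes on $[v_i^0,v]$, and $B_i\ge v$.

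(b) Let $y=(y_1,y_2)$ be uniform on $\mathbb Z_m^2$, and let $\mathcal M=\mathcal A_i=\mathbb Z_m$. The user sees $y_1$ and has utility $\mathbf 1\{a=y_2\}$. Provider 1 sees $y_2$, and provider 2 sees $y_1+y_2$.

The law of a common garbling given $y$ is a function of $y_2$ and also a function of $y_1+y_2$. Every pair of values of these two signals is possible, so this law is constant. Shared rules thus have value $1/m$.

Now let either provider send his signal with probability $\theta\in(0,1]$, and a uniform symbol otherwise. The user's unique optimal action is the message for provider 1, and the message minus $y_1$ for provider 2. In both cases, given $y$, her action is $y_2$ with probability $\theta$ and uniform otherwise. The outcomes coincide, so $\rho_i$ vanishes on $(1/m,1]$ and $B_i=1$. ∎

## 4 Optimality of the Guarantee

Theorem 3.1(a) uses only the alignment parameters, the bias bounds, and the outcomes that aligned providers can induce, together with their values. We show that in convex environments these data support no better guarantee. To do so, we add an outside provider in a way that leaves the data unchanged.

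**Definition 4.1 (Side-bet extension).** A *side-bet extension* adds an independent fair coin to the state, and a provider $0\notin T$ who alone observes it and observes nothing else. Each user $i$ may attach to her action a bet on the coin. A winning bet adds $g_i>0$ to her utility, and a losing bet subtracts $2g_i$.

A user who consults a provider in $T$ never bets, and we retain her original responses to those providers. Identify an original outcome with its product with the coin. Then $O_{j,i}$, $\mathcal A_i^\circ$ and $v_i^0$ are unchanged. So is $B_i$, because averaging a center over the coin does not increase its distances to these outcomes.

The main step is a duality argument. It produces provider objectives under which the providers' best individual payoffs sum to at most $B_i$.

**Lemma 4.2.** *Fix a convex environment, a user, a nonempty set $T_i$ and numbers $s_j\ge0$, and drop the user's index. There are functions $H_j=\alpha_ju+G_j$, for $j\in T_i$, such that $\sum_j\alpha_j=1$, $\sum_jG_j=0$, $\operatorname{osc}(G_j)\le s_j$, and*

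$$\sum_{j\in T_i}\ \sup_{o_j\in O_j}H_j(o_j)\ \le\ B.$$

*Proof.* If some provider can offer only the value $v^0$, give him $\alpha_j=1$, and set all other $\alpha_j$ and all $G_j$ to zero. Assume from now on that every provider can offer more than $v^0$.

Let $\mathcal E$ be the affine space of signed measures on $\mathcal A^\circ\times\mathcal Y$ whose $y$-marginal is the prior, where $\mathcal Y$ is the state space. Let $\mathcal E_0$ be the linear space of those whose $y$-marginal is zero. For $r\in\mathbb R^{T_i}$ and $d\in\mathcal E_0^{T_i}$, put

$$\Psi(r,d)=\sup\Big\{t-\sum_js_j\|o_j-o-d_j\|\ :\ t\in\mathbb R,\ o\in\mathcal E,\ o_j\in O_j,\ u(o_j)=t+r_j\ \ \forall j\Big\}.$$

This function is concave and never equals $+\infty$. The intervals $u(O_j)$ have a common interior point, so $\Psi$ is finite near the origin.

At $d=0$, allowing signed centers gains nothing. Suppose that $o$ has total negative mass $m$ in some state. Raise those entries to zero, and remove mass $m$ from the positive entries in the same state. The first operation lowers every $\|o_j-o\|$ by $m/2$, and the second raises it by at most $m/2$. Hence $\Psi(0,0)=\sup_t(t-\rho(t))$, which is at most $B$ by Lemma 2.5.

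A concave function has a supergradient at each interior point of its domain [Rockafellar, 1970, Theorem 23.4]. So there are reals $\alpha_j$ and linear functionals $G_j$ on $\mathcal E_0$ with

$$\Psi(r,d)\le B-\sum_j\alpha_jr_j-\sum_jG_j(d_j)\qquad\text{for all }r,d.$$

Represent $G_j$ by a function satisfying $\sum_{a\in\mathcal A^\circ}G_j(a,y)=0$ for every $y$. Take arbitrary $t\in\mathbb R$, $o\in\mathcal E$, $o_j\in O_j$ and $z_j\in\mathcal E_0$. Substituting $r_j=u(o_j)-t$ and $d_j=o_j-o-z_j$ yields

$$t-\sum_js_j\|z_j\|+\sum_j\alpha_j(u(o_j)-t)+\sum_jG_j(o_j-o-z_j)\le B. \tag{8}$$

Since $t$ is unrestricted, $\sum_j\alpha_j=1$. Since $o$ ranges over an affine space, $\sum_jG_j$ vanishes on $\mathcal E_0$, and our normalization makes it the zero function. Taking $z_j$ to be a large multiple of the difference of point masses at $(a',y)$ and $(a,y)$ gives $G_j(a,y)-G_j(a',y)\le s_j$. With all $z_j=0$, (8) now reads $\sum_jH_j(o_j)\le B$. Extend each $G_j$ by zero to the other actions. By the normalization, this does not increase its oscillation. ∎

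**Theorem 4.3.** *Fix a convex environment with provider set $T$, weights $w,\lambda$ with the sign conditions of Definition 2.2, numbers $s_{j,i}\ge0$, and $\varepsilon_U,\varepsilon_P,\eta\ge0$. Call a game* admissible *if it is played in a side-bet extension and satisfies Weak Market Alignment with these weights, errors and bias bounds. For a vector $v$ with $v_i>v_i^0$ for all $i$, the following are equivalent.*

1. *Some admissible game has a pure $\eta$-Nash equilibrium with user utilities $v$.*
2. *Some admissible game has an $\eta$-correlated equilibrium with user utilities $v$.*
3. *Some $b\ge0$ satisfies (3) and (4), with $v_i$ in place of $\mathbb E[V_i]$.*

*Proof.* Statement 1 implies statement 2, and statement 2 implies statement 3 by Theorem 3.1. Assume statement 3. We may take $b_{j,i}=0$ for $j\notin T_i$.

Use the extension with $g_i=v_i-v_i^0$, and give provider 0 a constant utility. Consider the profile in which provider 0 reveals the coin and all others are silent. Each user $i$ selects provider 0, wins her bet, and obtains $v_i$. Let $\bar o_i$ be the resulting law of her original action and the original state. Then $u_i(\bar o_i)=v_i^0$ for her original utility $u_i$.

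Take $H_{j,i}$ from Lemma 4.2, and let $M_{j,i}=\sup_{O_{j,i}}H_{j,i}$. Since $\sum_jH_{j,i}=u_i$, the lemma and (3) give

$$\sum_{j\in T_i}\Big(M_{j,i}-H_{j,i}(\bar o_i)-\frac{w_{j,i}}{\lambda_{j,i}}b_{j,i}\Big)\le g_i+2\varepsilon_U.$$

We can therefore choose reals $h_{j,i}$ with

$$\sum_{j\in T_i}h_{j,i}=g_i+2\varepsilon_U,\qquad H_{j,i}(\bar o_i)+h_{j,i}\ge M_{j,i}-\frac{w_{j,i}}{\lambda_{j,i}}b_{j,i}. \tag{9}$$

Set $F_{j,i}=0$ for $j\notin T_i$. For $j\in T_i$, define

$$w_{j,i}F_{j,i}=H_{j,i}+h_{j,i}\mathbf 1\{i\text{ wins}\}-\frac{2g_i}{|T_i|}\mathbf 1\{i\text{ loses}\}+\text{constant},$$

with the constant large enough that $F_{j,i}\ge0$. Let $\zeta=2\varepsilon_P/(2\varepsilon_P+\eta)$, or $\zeta=1$ if the denominator is zero. Define

$$u_j^P=\sum_i\big(\lambda_{j,i}F_{j,i}+\zeta\,b_{j,i}\mathbf 1\{i\text{ wins}\}\big).$$

We check that this game is admissible. By (4), $u_j^P-\sum_i\lambda_{j,i}F_{j,i}$ lies in $[0,2\varepsilon_P]$. The difference between $\sum_jw_{j,i}F_{j,i}$ and the user's extended utility is a constant plus $2\varepsilon_U\mathbf 1\{i\text{ wins}\}$. On actions without a bet, $w_{j,i}F_{j,i}-\alpha_{j,i}u_i$ equals $G_{j,i}$ plus a constant, so the bias bounds hold.

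Now let $j\in T$ deviate. Each user either stays with provider 0 or moves to $j$ and places no bet. If user $i$ stays, or if $j\notin T_i$, the expectation of her term in $u_j^P$ is unchanged. Otherwise, by (9), it rises by at most

$$\frac{\lambda_{j,i}}{w_{j,i}}\big(M_{j,i}-H_{j,i}(\bar o_i)-h_{j,i}\big)-\zeta b_{j,i}\le(1-\zeta)b_{j,i}.$$

The total gain is at most $(1-\zeta)(2\varepsilon_P+\eta)=\eta$. This proves statement 1. ∎

This is a worst-case statement over admissible games, whose utilities need not lie in $[0,1]$. Further restrictions can give better bounds for particular equilibrium concepts. We next impose the usual normalization and determine the dependence on approximate sharing and on the number of providers.

## 5 Robustness to Market Size

Let $k=|T|$. Call a market *$\kappa$-balanced* if it satisfies Weak Market Alignment with

$$u_i,\,F_{j,i}\in[0,1],\qquad \lambda_{j,i}=1/n,\qquad \sum_{j\in T}w_{j,i}=1,\qquad w_{j,i}\le\kappa/k.$$

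Equal weights give $\kappa=1$. In every balanced market $\mu_i=n$, so the error in (1) is $2\varepsilon_U+2n\varepsilon_P$.

For $\delta\in[0,1]$, call an outcome $o_i$ *$\delta$-shared* if every $j\in T_i$ can induce an outcome within distance $\delta$ of it. The outcome of a shared rule is $0$-shared.

**Theorem 5.1.** *Consider a $\kappa$-balanced market and a $\delta$-shared outcome $o_i$ for each user. Write*

$$\mathrm{Loss}=\frac1n\sum_i\max\{u_i(o_i)-\mathbb E[V_i],\,0\},\qquad \Lambda=2\varepsilon_U+\kappa(2\varepsilon_P+\eta).$$

*(a) Every pure $\eta$-Nash equilibrium has $\mathrm{Loss}\le\Lambda+\delta$.*

*(b) In a convex environment, every $\eta$-correlated equilibrium has $\mathrm{Loss}\le\Lambda+3\delta+2\sqrt\delta$.*

*(c) In a convex environment, every $\eta$-coarse correlated equilibrium has $\mathrm{Loss}\le\Lambda+3\delta+2\sqrt\delta+\kappa/k$.*

*If loss is measured against $B_i$ or $u_i(C^*_{S,T}(i))$ instead, then (b) and (c) hold without convexity and without the $\delta$ terms.*

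*Proof.* For any $b\ge0$,

$$\frac1n\sum_i\sum_{j\in T_i}\frac{w_{j,i}}{\lambda_{j,i}}b_{j,i}\le\frac\kappa k\sum_{j\in T}\sum_ib_{j,i}. \tag{10}$$

Under (4), this is at most $\kappa(2\varepsilon_P+\eta)$. The additional budgets in Theorem 3.1(b) sum over providers to at most $\frac1n\sum_{i,j}q_{j,i}\le1$. With Theorem 3.1 and Proposition 3.2, this proves the last sentence of the theorem.

For the other claims, choose $o_{j,i}\in O_{j,i}$ within $\delta$ of $o_i$. By (2), its value is within $\delta$ of $u_i(o_i)$.

For (a), suppose $V_i<u_i(o_i)-\delta$. Then every $o_{j,i}$ beats all current offers to user $i$. For such users and $j\in T_i$, set $b_{j,i}=\frac1n\max\{F_{j,i}(o_{j,i})-F_{j,i}(\pi_i),0\}$. Set all other $b_{j,i}$ to zero. Provider $j$ can induce $o_{j,i}$ simultaneously for all users with $b_{j,i}>0$, so (4) holds. For each user with $V_i<u_i(o_i)-\delta$,

$$n\sum_jw_{j,i}b_{j,i}\ \ge\ \sum_jw_{j,i}\big(F_{j,i}(o_i)-F_{j,i}(\pi_i)\big)-\delta\ \ge\ u_i(o_i)-V_i-2\varepsilon_U-\delta.$$

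All other users lose at most $\delta$. Now average and apply (10).

For (b) and (c), it suffices to show $B_i\ge u_i(o_i)-3\delta-2\sqrt\delta$ for some bias bounds. Taking $\alpha_{j,i}=w_{j,i}$ gives the bias bounds $s_{j,i}=2w_{j,i}$, which sum to 2. Let $g=u_i(o_i)-v_i^0$. If $g\le2\sqrt\delta$, the claim follows from $B_i\ge v_i^0$.

Otherwise let $t=u_i(o_i)-\delta>v_i^0$, so that $u_i(o_{j,i})\in[t,t+2\delta]$. Mix $o_{j,i}$ with provider $j$'s silent outcome to bring its value to exactly $t$. The weight on silence is

$$\frac{u_i(o_{j,i})-t}{u_i(o_{j,i})-v_i^0}\le\frac{2\delta}{g+\delta}\le\sqrt\delta.$$

The mixture lies in $O_{j,i}$ and is within $\delta+\sqrt\delta$ of $o_i$. Hence $\rho_i(t)\le2\delta+2\sqrt\delta$, and Lemma 2.5 gives the claim. ∎

As an illustration, take overlapping partitions like those of Rubinstein [1989]. The state is uniform on $\{1,\dots,2m\}$, and two providers see $\lceil y/2\rceil$ and $\lfloor y/2\rfloor$. An uninformed user earns 1 for correctly guessing whether $y>m$. A common garbling has the same law in any two adjacent states, so (1) promises at most the value of a blind guess, $1/2$. If the providers can reveal their signals, however, the perfect outcome is $\frac1{2m}$-shared. Under exact balanced alignment, every pure equilibrium then gives her at least $1-\frac1{2m}$.

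The square root in Theorem 5.1(b) comes from equalizing the values of the deviations. It is needed already for exact mixed Nash equilibria. In the next two theorems, take $\mathcal M$ large and break ties lexicographically, listing first the actions that we say win ties. The environments are then convex by Proposition A.1. Each has one uninformed user, $u_j^P=F_j$ for $j\in T$, and an outside provider 0 with constant utility.

**Theorem 5.2.** *For every $\delta\in(0,1/16)$, there is a $1$-balanced market with $\varepsilon_U=\varepsilon_P=0$, a $\delta$-shared outcome, and a mixed Nash equilibrium with $\mathrm{Loss}=\sqrt\delta/16$.*

*Proof.* The state consists of independent signs $y_1,y_2,\omega$. The first two are uniform, and $\Pr[\omega=-1]=\delta$. Let $T=\{1,2\}$. Provider 1 sees $x_1=y_1$, provider 2 sees $x_2=\omega y_1$, and provider 0 sees $y_2$. The user chooses $(a,a')\in\{\pm1\}^2$, and actions with $a'=1$ win ties.

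Put $g=\sqrt\delta/8$, $\beta=1/32$, $c(-1)=1/4$ and $c(1)=(g-\delta/4)/(1-\delta)$. Define

$$u=\tfrac12+c(\omega)\,ay_1+g\,a'y_2,\qquad G=\tfrac{\beta}{1-\delta}\mathbf 1\{\omega=1\}\,ay_1+(2\beta+g)\,a'y_2,$$

and let $F_1=u+G$ and $F_2=u-G$. We have $|u-\frac12|\le\frac9{32}$ and $|G|\le\frac5{32}$, so all utilities lie in $[0,1]$. Also $u=(F_1+F_2)/2$.

Consider any rule of provider $j\in T$, and let $\theta=\mathbb E[ax_j]$ under the user's response. The pair $(\omega,y_2)$ is independent of $x_j$, so the outcome satisfies

$$\mathbb E[u]=\tfrac12+g_j\theta,\qquad \mathbb E[G]=\beta\theta,\qquad\text{where }g_1=g,\quad g_2=g-\delta/2>0.$$

Her optimality gives $\theta\in[0,1]$. Full revelation by provider 1 has value $\frac12+g$. Its outcome is $\delta$-shared, because full revelation by provider 2 leads to the same action unless $\omega=-1$.

Let providers 1 and 2 be silent. Provider 0 draws $r$ uniformly from $[0,1]$ and commits to reporting $y_2$ correctly with probability $(1+r)/2$. The user selects him almost surely. Given $r$, we have $\mathbb E[u]=\frac12+gr$ and $\mathbb E[G]=(2\beta+g)r$. Her loss is therefore $g/2=\sqrt\delta/16$.

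Up to a null event, a deviation by $j\in T$ with parameter $\theta$ is selected exactly when $r<g_j\theta/g$. On this event $r$ has mean $g_j\theta/(2g)$. Conditional on it, provider 1 gains

$$(g+\beta)\theta-(2g+2\beta)\frac\theta2=0,$$

and provider 2 gains

$$(g_2-\beta)\theta+2\beta\,\frac{g_2\theta}{2g}=\theta\Big(g_2-\frac{\beta\delta}{2g}\Big)=\theta(g_2-g)\le0.$$

The last equality uses $\beta\delta/2=g^2$. So the profile is a mixed Nash equilibrium. ∎

The term $\kappa/k$ is also of the right order for equal weights. In particular, (1) itself fails for coarse correlated equilibria.

**Theorem 5.3.** *For every $k\ge2$, there is a $1$-balanced market with $\varepsilon_U=\varepsilon_P=0$ and a coarse correlated equilibrium in which the user falls short of the value of a shared rule by $\frac1{12(k+1)}$.*

*Proof.* Let $T=\{1,\dots,k\}$, and let provider 0 lose all ties between providers. The state consists of independent uniform signs $y_\ell$, for $\ell\in\{*,1,\dots,k,1',\dots,k'\}$. Provider $j\in T$ sees $y_*$ and $y_j$. Provider 0 sees the primed signs.

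The user may abstain, which gives her $\frac12$ and wins ties. Otherwise she picks an index $\ell$ and a sign $\hat y$, and receives $\frac12+h_\ell\,\hat y\,y_\ell$. Here $h_\ell=H=1/6$ for $\ell\ne*$, and $h_*=H\big(1-\frac1{2(k+1)}\big)$. Let $F_j=u+G_j$, where $G_j$ depends only on the chosen index:

| Choice | abstain or $*$ | $j$ | $j'$ | other unprimed | other primed |
|---|---|---|---|---|---|
| $G_j$ | $0$ | $-H$ | $-2H$ | $H/(k-1)$ | $2H/(k-1)$ |

Then $F_j\in[0,1]$ and $\frac1k\sum_jF_j=u$.

Draw $J$ uniformly from $\{0,\dots,k\}$. If $J=0$, everyone is silent. If $J=j\ge1$, provider $j$ reveals $y_j$, provider 0 reveals $y_{j'}$, and the rest are silent. In that case the user selects $j$. Measure payoffs relative to $\frac12$. Provider $j$ receives $0$ when $J\in\{0,j\}$, and a positive amount otherwise.

Fix a constant deviation by $j\in T$. Under it, the user never guesses a sign that he cannot see. Let $p$ be the probability that she guesses $y_j$. The rule gives her at most $pH+(1-p)h_*$. When selected, it therefore gives him at most $(1-p)h_*$.

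- If $p=1$, he receives at most $0$ when selected. When not selected, he receives $-H$ if $J=j$ and his original payoff otherwise. He gains in no event.
- If $p<1$, he is never selected when $J\ne0$. He gains at most $h_*<H$ when $J=0$, loses $H$ when $J=j$, and is otherwise unaffected.

So the distribution is a coarse correlated equilibrium. The user obtains $Hk/(k+1)$, while the shared rule that reveals $y_*$ gives her $h_*$. The difference is $\frac{H}{2(k+1)}=\frac1{12(k+1)}$. ∎

## A Details about the Benchmark

The first proposition is a form of the revelation principle [Myerson, 1982] that keeps track of ties.

**Proposition A.1 (Convexity).** *Suppose that the conversation includes a user message followed by a provider reply, and that $\mathcal M$ is at least as large as user $i$'s signal space and action space. Suppose also that, among her optimal outcomes against a rule, she chooses the lexicographically largest under a fixed ordering of the coordinates $(a,y)$. Then every $O_{j,i}$ is convex.*

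*Proof.* Let $\succeq$ order outcomes first by value and then lexicographically. This total order is preserved by convex combinations.

A *direct rule* reads the user's message as a reported signal $\hat x$ and replies with an action drawn from a kernel $p(\cdot\mid x_j^P,\hat x)$. For each user strategy $\tau$, the outcome $o(p,\tau)$ is linear in $p$. Let $\tau^*$ be the strategy that reports truthfully and obeys. The set

$$P=\{p:\ o(p,\tau^*)\succeq o(p,\tau)\text{ for all }\tau\}$$

is convex, and $o(p,\tau^*)\in O_{j,i}$ for every $p\in P$.

Conversely, take any rule and the user's response to it. Let $p$ simulate their conversation with the reported signal, and recommend the resulting action. Then $o(p,\tau^*)$ is the original outcome. The user can reproduce any $o(p,\tau)$ against the original rule, by responding as the reported type and then transforming the action as $\tau$ does. Hence $p\in P$. So $O_{j,i}$ is a linear image of $P$. ∎

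The second proposition shows that approximately shared signals cannot replace approximately shared outcomes in Theorem 5.1.

**Proposition A.2 (Nearly common signals are not enough).** *For every $\delta\in(0,1)$, there is an exactly aligned $1$-balanced market with the following properties. With probability at least $1-\delta$, both providers' signals equal a variable $z$. Learning $z$ would give the user utility $5/8$. Yet some pure Nash equilibrium gives her $1/2$.*

*Proof.* Let $y_1,y_2,\omega$ be independent signs, with the first two uniform and $\Pr[\omega=-1]=\delta$. Put $z=y_1$. If $\omega=1$, both providers see $y_1$. Otherwise provider 1 sees $y_2$ and provider 2 sees $-y_2$. Call these signals $x_1,x_2$.

An uninformed user may abstain, which gives everyone $\frac12$ and wins ties. Otherwise she chooses signs $(a,a')$, and the utilities are

$$u=\tfrac12+\tfrac18(ay_1+a'y_2),\qquad u_1^P=F_1=u-\tfrac14aa',\qquad u_2^P=F_2=u+\tfrac14aa'.$$

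These lie in $[0,1]$, $u=(F_1+F_2)/2$, and learning $z$ gives her $5/8$.

After a conversation with provider $j$, let $m$ be her posterior mean of $x_j$. Her posterior mean of $y_1$ is $(1-\delta)m$. Her posterior mean of $y_2$ is $\delta m$ if $j=1$, and $-\delta m$ if $j=2$.

If $m=0$, she abstains. Otherwise she chooses $aa'=1$ with provider 1 and $aa'=-1$ with provider 2. In either case, the consulted provider has conditional expected utility $\frac12+\frac{|m|}8-\frac14<\frac12$. So silence by both providers is a Nash equilibrium, and it gives the user $\frac12$. ∎
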